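# The gap-ratio distribution determines the symmetry sectors of a mixed Wigner–Dyson spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider superpositions of finitely or countably many independent bulk GOE, GUE and GSE spectra with arbitrary constant densities, together with a Poisson component. We compute the distribution $P(r)$ of the ratio of consecutive gaps exactly, at infinite matrix size. The main result is that $P(r)$, known on any interval, determines the Poisson fraction, the number of sectors, and the density and Dyson class of every sector. As a consequence, for Gaussian real symmetric matrices invariant under a free permutation action of a finite group, the limiting gap-ratio law of the distinct levels determines the real group algebra, and nothing more.

## I. Introduction

The levels of a chaotic quantum system are expected to follow one of Dyson's three ensembles, the GOE, GUE or GSE, once all symmetries have been resolved. If a symmetry is left unresolved, one sees a superposition of independent spectra, one for each symmetry sector. The sectors can differ in size and even in Dyson class [1,2]. An integrable part of the dynamics adds Poisson levels [3].

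The standard statistic for such spectra is the gap ratio of Oganesyan and Huse [4],

$$r_n=\frac{\lambda_{n+1}-\lambda_n}{\lambda_n-\lambda_{n-1}},\qquad \tilde r_n=\min(r_n,1/r_n),$$

which needs no unfolding. Atas *et al.* [5] gave a Wigner-type surmise for its density $P(r)$. For a single GUE sector the exact density is known through a Fredholm resolvent [5] and through differential equations [6].

For mixed spectra, Fremling [7] computed surmises with up to four levels and proposed them as a diagnostic. Giraud, Macé, Vernier and Alet [8] expressed $P(r)$ through the two-gap laws of the sectors. They inserted surmises for those laws and used the result to estimate the number and sizes of the sectors. Related formulas for mixed-type systems are in Ref. [9].

This use of $P(r)$ presupposes that different symmetry structures give different distributions, which is far from evident. Two different surmises in Ref. [7] coincide exactly. The same paper finds that two GSE sectors are best fitted by a surmise with the wrong Dyson index. Other methods therefore use more data, such as higher-order ratios [10,11] or cross spectral form factors [12].

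We prove that, for independent sectors at infinite size, the ordinary gap ratio loses none of this information. Its exact distribution determines every sector, even when the three classes occur together and there are infinitely many sectors. We know of no earlier uniqueness theorem for this statistic.

The proof continues $P(r)$ analytically to negative $r$ and takes a sine transform. Each sector then contributes a term with a Gaussian decay rate. A Phragmén–Lindelöf argument shows that terms with different rates cannot cancel. Sectors sharing a rate are counted by the singularity of their terms at the origin.

Section II sets up the notation, and Section III compares with known cases. Section IV gives the exact distribution (Theorem 1), the uniqueness theorem (Theorem 2) and three corollaries. Two lemmas on Fredholm minors are proved in the appendices.

## II. The Bulk Limit

### A. One sector

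The *bulk spectrum of class* $\beta=1,2,4$ is the stationary point process obtained as the bulk limit of the GOE, GUE or GSE, or equally of the circular ensembles [13,14]. Kramers pairs are counted once.

Scale this process to density $t/\pi$. Let $E_\beta(t)$ be the probability that $(-1,1)$ contains no level. Let $J_\beta(t,u)\,du$ be the probability that it contains exactly one level, located in $du$.

Put $S(a)=\sin a/(\pi a)$ and $S^\pm(a,b)=S(a-b)\pm S(a+b)$. We use the integral operators

$$\begin{aligned}
L_1(a,b)&=S^+(a,b)&&\text{on }L^2(0,t),\\
L_2(a,b)&=S(a-b)&&\text{on }L^2(-t,t),\\
L_4(a,b)&=S^+(a,b)-S(a)\cos b&&\text{on }L^2(0,2t).
\end{aligned}\tag{1}$$

Let $D_\beta(t;a,b)$ be the first Fredholm minor, that is, $\det(1-L_\beta)$ times the kernel of $L_\beta(1-L_\beta)^{-1}$. By Fredholm's series, the determinant and the minor are entire in all their variables. For $0<\xi<\beta t$ define

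$$\begin{aligned}
k_1(t,\xi)&=\frac1\pi\Big[E_1(t)\cos\xi+\int_0^tD_1(t;\xi,b)\cos b\,db\Big],\\
k_2(t,\xi)&=\frac1\pi\int_{-t}^{t-\xi}D_2(t;b+\xi,b)\,db,\\
k_4(t,\xi)&=\frac1{4\pi}\,\mathrm{p.v.}\!\int_{-2t}^{2t-\xi}D_4(t;b+\xi,b)\Big(2+\frac\xi b\Big)db .
\end{aligned}\tag{2}$$

The function $k_4$ has an integrable logarithmic singularity at $\xi=2t$.

**Lemma 1.** *We have $E_\beta(t)=\det(1-L_\beta)$. The function $J_\beta$ is entire in $(t,u)$ and vanishes at $t=0$. For $t>0$,*

$$J_\beta(t,u)=\epsilon_\beta\frac t\pi E_\beta(t)+\int_0^{\beta t}k_\beta(t,\xi)\cos(u\xi)\,d\xi,\tag{3}$$

*where $\epsilon_1=0$ and $\epsilon_2=\epsilon_4=1$.*

The gap probabilities are classical. Appendix A derives (3) by the even–odd reduction of Gaudin and Mehta [13]; see also Tracy and Widom [15].

We also need to control these functions for complex $t$. Let $\Omega=\{t:|\arg t|\le\pi/3\}$.

**Lemma 2.** *For every $A$ there is a $C$ such that, for $t\in\Omega$ and complex $a,b$ with $|a|,|b|\le A(1+|t|)$,*

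$$|E_\beta(t)|\le e^{C|t|}\,|e^{-\beta t^2/4}|,\qquad |D_\beta(t;a,b)|\le Ce^{C|t|}\,|e^{-\beta t^2/4}|.$$

The proof is in Appendix B. It is essential below that $\Omega$ reaches beyond $|\arg t|=\pi/4$.

### B. Mixed spectra

A *mixed spectrum* is an independent superposition of a Poisson process of density $\mu_0\ge0$ and a finite or countable family of *sectors*. Sector $i$ is a bulk spectrum of class $\beta_i\in\{1,2,4\}$ and density $\mu_i>0$. We normalize $\mu_0+\sum_i\mu_i=1$.

Let $s_-$ and $s_+$ be the gaps to the left and right of a typical level, that is, under the Palm measure. Then $P(r)$ is the density of $s_+/s_-$. By reflection symmetry $\tilde r$ has density $2P$ on $(0,1)$, so it carries the same information.

Scale the mixture to total density $t/\pi$. The probability that no component other than sector $i$ has a level in $(-1,1)$ is

$$E^{(i)}(t)=e^{-2\mu_0t/\pi}\prod_{j\ne i}E_{\beta_j}(\mu_jt).$$

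By independence, the density for exactly one level of the mixture in $(-1,1)$ is

$$J(t,u)=\sum_iE^{(i)}(t)\,J_{\beta_i}(\mu_it,u)+\frac{\mu_0t}{\pi}E(t),\tag{4}$$

where $E$ is the gap probability of the whole mixture. This is the superposition rule of Ref. [8]. Since $\sum\mu_i\le1$, the sums and products converge locally uniformly, and $J$ is entire.

When there is at least one sector, we use the abbreviations

$$\kappa_i=\beta_i\mu_i,\qquad \sigma=\frac14\sum_i\beta_i\mu_i^2,\qquad c_i=\frac{\sigma}{\kappa_i^2}.\tag{5}$$

We call $c_i$ the *rate* of sector $i$. Since $\sum\kappa_i\le4$, only finitely many sectors have rates below any given bound.

In the $1/b$ term of $k_4$, subtract and add $D_4(t;\xi,0)$ in the numerator. The difference quotient is entire, and the remaining principal value is $\ln|1-\xi/2t|$. Thus for all three classes

$$E^{(i)}(t)\,k_{\beta_i}(\mu_it,\xi)=g_i(t,\xi)+\xi\,h_i(t,\xi)\ln\Big|1-\frac{2\xi}{\kappa_it}\Big|.\tag{6}$$

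Here $g_i$ and $h_i$ are entire and real for real arguments, and $h_i=0$ unless $\beta_i=4$. Lemma 2, with Cauchy's estimate for the difference quotient, gives

$$|g_i|+|h_i|\le Ce^{C|t|}\,|e^{-\sigma t^2}|\qquad\text{for }t\in\Omega,\quad|\xi|\le A(1+\kappa_i|t|).\tag{7}$$

The constant $C$ depends on $A$ but not on $i$.

## III. Comparison to Known Cases

Expanding (3) to lowest order in $t$ gives

$$-\partial_uJ_1\simeq\frac{t^3u}{3\pi},\qquad-\partial_uJ_2\simeq\frac{4t^4u}{3\pi^2},\qquad-\partial_uJ_4\simeq\frac{128\,t^6(u+u^3)}{135\pi^2}.$$

At $u=1$ these should equal $(t/\pi)^2p(2t/\pi)$, where $p$ is the spacing density. They do reproduce the known laws $p(s)\simeq\pi^2s/6$, $\pi^2s^2/3$ and $16\pi^4s^4/135$.

Two neighbouring models show that uniqueness is not a formal consequence of the rule (4).

* Two levels with $\beta=2$ plus one independent level have the same gap-ratio law as two levels with $\beta=4$ plus one independent level [7].
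* Superpose $m\ge2$ copies of an equally spaced spectrum with independent uniform shifts. The $m$ gaps in a period are distributed as independent exponentials divided by their sum. Hence $P(r)=(1+r)^{-2}$, the Poisson law, for every $m$.

So uniqueness fails both for the surmises and at $\beta=\infty$.

## IV. Analytical Results

### A. The exact distribution

For $\xi>0$ define

$$\Lambda_i(\xi)=\int_{\xi/\kappa_i}^\infty E^{(i)}(t)\,k_{\beta_i}(\mu_it,\xi)\,\frac{dt}{t^2},\qquad\Lambda=\sum_i\Lambda_i.\tag{8}$$

Insert (6), substitute $t=\xi\tau/\kappa_i$, and use (7) together with $\xi\le4t$. For every $\varepsilon\in(0,1)$ this gives

$$|\Lambda_i(\xi)|\le C_\varepsilon\,\frac{\kappa_i}{\xi}\,e^{-(1-\varepsilon)c_i\xi^2},\tag{9}$$

uniformly in $i$ and $\xi>0$. The same bound holds with the absolute value inside the integral. In particular $\xi\Lambda(\xi)$ is continuous, bounded and has Gaussian decay.

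**Theorem 1.** *For every mixed spectrum and $r>0$,*

$$\int_r^\infty P(r')\,dr'=\frac1{1+r}+\frac{2\pi r}{(1+r)^2}\,B\Big(\frac{1-r}{1+r}\Big),\tag{10}$$

*where $B$ is the entire function*

$$B(u)=-\int_0^\infty\partial_uJ(t,u)\,\frac{dt}{t^2}=\int_0^\infty\xi\Lambda(\xi)\sin(u\xi)\,d\xi.\tag{11}$$

*Proof.* The two expressions in (11) agree by (3), (4) and Fubini's theorem, which (9) justifies. The same bound shows that $B$ is entire.

Let $W(x,y)=\Pr(s_->x,\ s_+>y)$. By the definition of the Palm measure,

$$J(t,u)=\frac t\pi\,W\Big(\frac{t(1+u)}\pi,\frac{t(1-u)}\pi\Big).\tag{12}$$

Thus $W$ is smooth in the open quadrant. For $X=\Pr(s_+>rs_-)$ we have

$$X=-\int_0^\infty(\partial_xW)(x,rx)\,dx,\qquad1-X=-r\int_0^\infty(\partial_yW)(x,rx)\,dx.$$

The ray $y=rx$ corresponds to $u=(1-r)/(1+r)$. On it, $dx=(1+u)\,dt/\pi$ and $(\partial_x-\partial_y)W=\pi^2t^{-2}\partial_uJ$. Therefore $rX-(1-X)=\pi r(1+u)B(u)$, which is (10). ∎

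### B. Separating the rates

Let $\Sigma=\{\xi:-\pi/5\le\arg\xi\le\pi/3\}$. Its opening is $8\pi/15>\pi/2$. We take it asymmetric so that one contour avoids the GSE singularity in (6) for all $\xi\in\Sigma$.

**Lemma 3.** *For each sector there is a function $\Psi_i$, analytic inside $\Sigma$ and continuous on $\Sigma\setminus\{0\}$, such that*

$$|\Psi_i(\xi)|\le C_ie^{C_i|\xi|}\,|e^{-c_i\xi^2}|\qquad(\xi\in\Sigma,\ |\xi|\ge1).\tag{13}$$

*On the positive axis $\operatorname{Re}\Psi_i=\Lambda_i$, and $\operatorname{Im}\Psi_i=O(e^{-3c_i\xi^2})$ as $\xi\to\infty$.*

*Proof.* Let $\omega=e^{-2\pi\mathrm i/9}$ and define

$$\Psi_i(\xi)=\int\Big[g_i(t,\xi)+\xi\,h_i(t,\xi)\operatorname{Log}\Big(\frac{2\xi}{\kappa_it}-1\Big)\Big]\frac{dt}{t^2}$$

along the ray $t=(\xi+x\omega)/\kappa_i$, $x\ge0$.

With $z=\xi/\omega$, the argument of the logarithm is $(z-x)/(z+x)$. We have $\pi/45\le\arg z\le5\pi/9$. So for $x>0$ this number lies in the upper half-plane, and its modulus is bounded above and below. The principal logarithm is therefore analytic and bounded.

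The ray lies in $\Omega$, and $|\xi|\le2\kappa_i|t|$ on it, so (7) applies. Since $|\arg(\xi\omega)|<\pi/2$,

$$\kappa_i^2\operatorname{Re}t^2\ge\operatorname{Re}\xi^2+x^2\cos(4\pi/9).$$

This proves analyticity and (13).

For real $\xi$, rotate the ray up to the real axis. The logarithm acquires the imaginary part $\pi$ exactly where $t>2\xi/\kappa_i$. Hence

$$\Psi_i(\xi)=\Lambda_i(\xi)+\mathrm i\pi\xi\int_{2\xi/\kappa_i}^\infty h_i(t,\xi)\,\frac{dt}{t^2}.$$

By (7), the last term is $O(e^{-4c_i\xi^2+C_i\xi})$. ∎

The next lemma is a version of Watson's classical uniqueness theorem.

**Lemma 4.** *Let $\Phi$ be continuous on $\Sigma$ and analytic inside, with $|\Phi(\xi)|\le Ce^{C|\xi|}$. If $\Phi(\xi)=O(e^{-\delta\xi^2})$ on the positive axis for some $\delta>0$, then $\Phi=0$.*

*Proof.* The map $w=(e^{-\mathrm i\pi/15}\xi)^{15/8}$ takes $\Sigma$ onto the right half-plane. Since $8/15<2/3$, the function $f(w)=\Phi(\xi)e^{-w^{2/3}}$ is bounded there. On the ray $\arg w=-\pi/8$ it is $O(e^{-\delta|w|^{16/15}})$.

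For any $A>0$, the function $e^{Aw}f(w)$ is thus bounded on this ray and on the imaginary axis. The two angles between these lines are smaller than $\pi$, so it is bounded in both by Phragmén–Lindelöf. Being bounded in the half-plane, it is bounded by its supremum on the imaginary axis, which does not depend on $A$. Letting $A\to\infty$ gives $f=0$. ∎

### C. Counting the sectors

**Lemma 5.** *Write $\beta=\beta_i$ and $\mu=\mu_i$. As $\xi\to0^+$, up to an additive constant and an error $O(\xi)$,*

$$\Lambda_i(\xi)=\begin{cases}\dfrac{\mu}{\pi\xi}+\dfrac{2(1-\mu)}{\pi^2}\ln\xi,&\beta=1,\\[3mm]-\dfrac{2\mu}{\pi^2}\ln\xi-\dfrac{4(1-\mu)}{\beta\pi^3}\,\xi\ln\xi,&\beta=2,4.\end{cases}\tag{14}$$

*Proof.* The logarithmic term of (6) contributes

$$\kappa_i\int_1^\infty h_i(\xi\tau/\kappa_i,\xi)\,\ln|1-2/\tau|\,\frac{d\tau}{\tau^2}.$$

By (7) and Cauchy's estimate, $h_i$ is Lipschitz on $[0,\infty)\times[0,1]$. Also $\tau^{-1}\ln|1-2/\tau|$ is integrable on $(1,\infty)$. So this contribution is a constant plus $O(\xi)$.

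Write $g_i=g^{(0)}(\xi)+t\,g^{(1)}(\xi)+t^2g^{(2)}(t,\xi)$ with entire coefficients. Splitting the integral at $t=1$ shows that $g_i$ contributes

$$\frac{\kappa_i\,g^{(0)}(\xi)}{\xi}-g^{(1)}(\xi)\ln\xi+(\text{a function analytic at }0).\tag{15}$$

It therefore suffices to know $g_i$ modulo multiples of $t^2$ and $\xi^2$.

The kernels $L_\beta$ have no linear terms, and the $2\times2$ determinant in Fredholm's series for $D_\beta$ vanishes at the origin. Hence $D_\beta=L_\beta(0,0)$ up to terms of total degree at least two in $(t,a,b)$. The values are $L_1(0,0)=2/\pi$ and $L_2(0,0)=L_4(0,0)=1/\pi$. We also have $E_\beta(t)=1-2t/\pi+O(t^2)$. From (2), modulo $t^2$ and $\xi^2$,

$$g_i\equiv\Big(1-\frac{2(1-\mu)t}{\pi}\Big)\times\begin{cases}1/\pi,&\beta=1,\\[1mm]\dfrac2{\pi^2}\Big(\mu t-\dfrac\xi\beta\Big),&\beta=2,4.\end{cases}$$

Inserting this into (15) gives (14). ∎

The function $\Lambda_i$ depends on all the other sectors through $E^{(i)}$. The point of (14) is that its leading singular terms do not.

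### D. Uniqueness

**Theorem 2.** *Suppose that the gap-ratio densities of two mixed spectra agree on a nonempty open subinterval of $(0,\infty)$. Then the spectra have the same Poisson fraction $\mu_0$ and the same pairs $(\beta_i,\mu_i)$, counted with multiplicity.*

*Proof.* We mark quantities of the second spectrum with a prime. By Theorem 1 both densities are analytic, so they agree on $(0,\infty)$. By (10) the two entire functions $B$ agree on $(-1,1)$, and hence everywhere. Uniqueness of the sine transform then gives

$$\sum_i\Lambda_i(\xi)=\sum_j\Lambda_j'(\xi)\qquad(\xi>0).\tag{16}$$

*Step 1: the identity holds for each rate separately.* The rates of the two spectra together form a finite or infinite increasing sequence. Let $c$ be one of them. Assume inductively that the terms of each smaller rate cancel in (16). Consider the finite sum

$$\Psi=\sum_{c_i=c}\Psi_i-\sum_{c_j'=c}\Psi_j'.$$

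On the positive axis, (16) expresses $\operatorname{Re}\Psi$ through terms of rate larger than $c$. By (9) and $\sum\kappa_i\le4$, it is $O(e^{-(c+\delta)\xi^2})$ for some $\delta\in(0,c)$. By Lemma 3 the same holds for $\operatorname{Im}\Psi$.

In view of (13), Lemma 4 applies to $\Phi(\xi)=e^{c(1+\xi)^2}\Psi(1+\xi)$. Hence $\Psi$ vanishes identically. Taking real parts,

$$\sum_{c_i=c}\Lambda_i(\xi)=\sum_{c_j'=c}\Lambda_j'(\xi)\qquad(\xi>0).\tag{17}$$

This completes the induction.

*Step 2: identity (17) determines the sectors of rate $c$.* In the first spectrum these sectors share one value $\kappa$. Let $n_\beta$ be the number of them in class $\beta$, and let $M_\beta=n_\beta\kappa/\beta$ be their total density. Put $\nu=2n_2+n_4$. If there is no such sector, $n_\beta$, $M_\beta$ and $\nu$ are zero.

Compare the coefficients of $1/\xi$, $\ln\xi$ and $\xi\ln\xi$ in (17). By Lemma 5, the numbers

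$$M_1,\qquad n_1-(M_2+M_4),\qquad\nu-M_2-(M_2+M_4)\tag{18}$$

are the same for both spectra. We now use that counts are integers and densities lie in $[0,1]$.

By (18), $M_2+M_4$ and $M_2'+M_4'$ differ by an integer. If the first were larger, it would equal $1$ while $n_1\ge1$, and the total density would exceed $1$. By symmetry, $M_2+M_4=M_2'+M_4'$ and $n_1=n_1'$.

It follows that $\nu-M_2=\nu'-M_2'$. Suppose $M_2>M_2'$. Then $M_2=1$, $M_2'=0$, $M_4'=1$ and $\nu=\nu'+1$. Both spectra then consist entirely of GUE or GSE sectors of rate $c$. By (5),

$$c=\sum_i\frac1{4\beta_i}=\frac\nu{16},$$

and likewise $c=\nu'/16$, a contradiction. By symmetry, $M_2=M_2'$ and $\nu=\nu'$.

At least one spectrum has a sector of rate $c$, so $n_1+\nu/4>0$ for both. Then

$$\kappa=\frac{M_1+M_2+M_4}{n_1+\nu/4},\qquad n_\beta=\frac{\beta M_\beta}{\kappa}$$

agree for the two spectra. Their sectors of rate $c$ are thus the same, with densities $\kappa/\beta$.

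This holds for every rate. Finally, $\mu_0=1-\sum\mu_i$. ∎

### E. Stability and the Poisson bound

Put $\rho_\beta(\tau,u)=-\tau^{-2}\partial_uJ_\beta(\tau,u)$. It is integrable over $\tau>0$, by (9) applied to a single sector. Substituting $\tau=\mu_it$ in (11) gives

$$B(u)=\sum_i\mu_i\int_0^\infty E^{(i)}(\tau/\mu_i)\,\rho_{\beta_i}(\tau,u)\,d\tau.\tag{19}$$

Describe a mixed spectrum by three lists, one for each $\beta$. Each list holds the sector densities in decreasing order, padded with zeros.

**Corollary 1.** *The gap-ratio laws of a sequence of mixed spectra converge weakly to the law of a given mixed spectrum if and only if their three lists converge to its lists entry by entry.*

*Proof.* The triples of lists with total sum at most $1$ form a compact space under entrywise convergence. By Theorem 2 the map to gap-ratio laws is injective. It suffices to show that $B(u)$ is continuous on this space for fixed $u$.

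We have

$$E^{(i)}(t)=e^{-2(1-\mu_i)t/\pi}\prod_{j\ne i}e^{2\mu_jt/\pi}E_{\beta_j}(\mu_jt).$$

For fixed $t$ the factors are $1+O(\mu_j^2)$, and the $K$th entry of a list is at most $1/K$. So the product is continuous in the lists. By dominated convergence each term of (19) is continuous, with value zero at $\mu_i=0$.

The function $E_\beta$ is nonincreasing, has slope $-2/\pi$ at zero and has Gaussian decay. Hence $E_\beta(t)\le e^{-\gamma t}$ for some $0<\gamma\le2/\pi$, and $E^{(i)}(t)\le e^{-\gamma(1-\mu_i)t}$. The entries beyond position $K$ therefore contribute at most

$$\max_\beta\int_0^\infty e^{-\gamma(K-1)\tau}|\rho_\beta(\tau,u)|\,d\tau$$

to (19). This tends to zero as $K\to\infty$, so the series converges uniformly. ∎

**Corollary 2.** *Every mixed spectrum satisfies $\Pr(\tilde r\le x)\le2x/(1+x)$ for $0\le x\le1$. If it has at least one sector, then $\langle\tilde r\rangle>2\ln2-1$. For $m$ sectors of one class, each of density $1/m$, the mean $\langle\tilde r\rangle$ decreases strictly with $m$.*

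*Proof.* Fix one level of a circular ensemble. The other levels, taken in order, have a log-concave density, because $\ln\sin$ is concave on $(0,\pi)$. Log-concavity of this kind is used for gap estimates in Ref. [16].

Marginals of log-concave functions are log-concave [17]. So $W(x,y)$ is log-concave for the circular ensemble, and hence for a single bulk spectrum. By (12), $J_\beta(t,u)$ is even and log-concave in $u\in(-1,1)$. Thus $\rho_\beta\ge0$ for $0<u<1$, and $B\ge0$ there by (19).

Equation (10) now gives the first claim, and also

$$\langle\tilde r\rangle=2\ln2-1+2\pi\int_0^1\frac{1-u}{1+u}\,B(u)\,du.$$

If there is a sector, $B$ is not identically zero by Theorem 2. For $m$ equal sectors, (19) reads $B=\int_0^\infty E_\beta^{m-1}\rho_\beta\,d\tau$, with $0<E_\beta<1$. ∎

### F. Finite symmetry groups

Let a finite group $G$ permute a basis of $\mathbb R^{n|G|}$ freely. Let $H$ have density proportional to $e^{-\operatorname{Tr}H^2}$ on the real symmetric matrices that commute with this action. Let $P_G$ be the gap-ratio density of the local limit of the distinct eigenvalues at a bulk energy, as $n\to\infty$.

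**Corollary 3.** *We have $P_G=P_{G'}$ if and only if the real group algebras $\mathbb RG$ and $\mathbb RG'$ are isomorphic.*

*Proof.* Write $\mathbb RG=\bigoplus_i\mathrm{Mat}_{d_i}(\mathbb D_i)$, where $\mathbb D_i$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $\beta_i$. The $i$th real irreducible representation has dimension $\beta_id_i$ and occurs $nd_i$ times.

By Schur's lemma, as in Ref. [1], $H$ splits into independent self-adjoint blocks of size $nd_i$ over $\mathbb D_i$. Each eigenvalue of block $i$ is repeated $\beta_id_i$ times. The distinct eigenvalues of this block have density proportional to

$$e^{-\beta_id_i\sum_j\lambda_j^2}\prod_{j<k}|\lambda_j-\lambda_k|^{\beta_i}.$$

All blocks thus have a semicircle law of the same radius $\sqrt n$. The local limit is the mixed spectrum with classes $\beta_i$ and densities $\mu_i=d_i/\sum_jd_j$. So $P_G$ depends only on $\mathbb RG$.

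Conversely, Theorem 2 recovers the pairs $(\beta_i,\mu_i)$ from $P_G$. The trivial representation has $d_i=1$, so $d_i=\mu_i/\min_j\mu_j$ for all $i$. The pairs $(\beta_i,d_i)$ determine $\mathbb RG$. ∎

In particular, $P_G$ determines the order of $G$, its number of conjugacy classes, and whether it is abelian. It distinguishes $\mathbb Z_4$ from $\mathbb Z_2\times\mathbb Z_2$, and the quaternion group from the dihedral group of order eight.

## V. Summary and Discussion

For independent superpositions of bulk GOE, GUE, GSE and Poisson spectra, the exact distribution of the nearest-neighbour gap ratio determines the whole decomposition. The coincidences seen among small surmises have no exact counterpart at infinite size. By Corollary 1, any sequence of fitted mixtures whose laws converge to the true law recovers the sector densities in each class.

The result has limits. Corollary 1 gives no rate of convergence, and distinct mixtures can be very close numerically [8,11]. The number of sectors and the Poisson fraction are determined by $P$ but are not continuous in it, because very small sectors imitate Poisson levels. We have also assumed constant relative densities, which excludes averaging over energies at which the mixture changes.

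We leave open how many levels are needed to tell two given mixtures apart, and whether Theorem 2 holds for all finite $\beta_i>0$.

## Appendix A: The one-level densities

Here we prove Lemma 1.

**The case $\beta=2$.** Let $U:L^2(-t,t)\to L^2(-1,1)$ have kernel $e^{\mathrm iua}/\sqrt{2\pi}$. Then $UU^*$ is the sine kernel of density $t/\pi$, and $U^*U=L_2$. Thus $E_2=\det(1-L_2)$.

For a determinantal process, $J_2/E_2$ is the diagonal of the resolvent kernel $UU^*(1-UU^*)^{-1}=U(1-L_2)^{-1}U^*$. Therefore

$$J_2=\frac t\pi E_2+\frac1{2\pi}\iint_{(-t,t)^2}D_2(t;a,b)\cos(u(a-b))\,da\,db.$$

Substituting $\xi=a-b$ gives (3).

**The cases $\beta=1,4$.** Put $T=t$ for $\beta=1$ and $T=2t$ for $\beta=4$. Let $\eta=T/n$ and $\ell=\pi/\eta$. On the circle $(-\ell,\ell]$ take the COE with $2n$ levels or the CSE with $n$ levels. Both have density $t/\pi$. For $1\le j\le n$ define

$$a_j=(j-\tfrac12)\eta,\qquad f_j(x)=\sqrt{\eta/\pi}\,\cos a_jx,\qquad F_j(x)=\int_0^xf_j.$$

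The $f_j$ are orthonormal and vanish at $\pm\ell$. They satisfy $\int_{-1}^1f_jf_k=\eta S^+(a_j,a_k)$.

The ordered COE density is proportional to the determinant of the $2n$ functions $\cos a_jx$, $\sin a_jx$ at the $2n$ levels. The CSE density is proportional to the determinant of these functions and their derivatives at the $n$ levels. De Bruijn's formulas [13] therefore express $\langle\prod_lw(x_l)\rangle$ as a Pfaffian. For even $w$ the Pfaffian pairs only even with odd functions, and it reduces to

$$\det\Big[-\int_{-\ell}^\ell w(y)f_k'(y)\int_0^yw(x)f_j(x)\,dx\,dy\Big]\qquad(\text{COE}),$$

$$\det\Big[\frac12\int_{-\ell}^\ell w\,(f_jf_k-f_j'F_k)\Big]\qquad(\text{CSE}).$$

The normalization is correct because both matrices are the identity for $w=1$.

Take $w=\mathbf 1_{|x|>1}+z\phi$, with $\phi$ even, continuous and supported in $(-1,1)$. Then $\langle\prod w\rangle=E+z\int\phi J+O(z^2)$, where $E$ and $J$ refer to the finite ensemble. Since $J$ is even, this determines $J$. An integration by parts on $(1,\ell)$ turns the two matrices into

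$$\delta_{jk}-\eta L_1(a_j,a_k)+zf_k(1)\int\phi f_j+O(z^2),$$

$$\delta_{jk}-\eta L_4(a_k,a_j)+\frac z2\int\phi\,(f_jf_k-f_j'F_k).$$

The determinants and cofactors at $z=0$ are given by Fredholm's series with midpoint sums in place of integrals. By Hadamard's inequality these series converge as $n\to\infty$. Order $z^0$ gives $E_\beta=\det(1-L_\beta)$. Order $z^1$ gives (3) for $\beta=1$, and

$$J_4=\frac t\pi E_4+\frac1{2\pi}\iint_{(0,T)^2}D_4(t;a,b)\Big[\cos ua\cos ub+\frac ab\sin ua\sin ub\Big]da\,db.$$

These formulas show that each $J_\beta$ is entire and vanishes at $t=0$.

Since $D_4$ is even in $a$ and in $b$, the last term equals

$$\frac1{8\pi}\,\mathrm{p.v.}\!\iint_{(-T,T)^2}D_4(t;a,b)\Big(1+\frac ab\Big)\cos(u(a-b))\,da\,db.$$

Put $\xi=a-b$. The regions $\xi>0$ and $\xi<0$ contribute equally. The $b$-integrals truncated to $|b|>\varepsilon$ are bounded by $C(1+|\ln|1-\xi/T||)$, uniformly in $\varepsilon$. We may thus take the principal value inside the $\xi$-integral, which gives (3). ∎

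## Appendix B: Fredholm minors at complex gap length

Here we prove Lemma 2. Let

$$\Delta_k^\pm(T;\mathbf a,\mathbf b)=\sum_{p\ge0}\frac{(-1)^p}{p!}\int_{(0,T)^p}\det S^\pm\!\begin{pmatrix}\mathbf a,\mathbf z\\\mathbf b,\mathbf z\end{pmatrix}d\mathbf z$$

be the $k$th Fredholm minor of $S^\pm$ on $(0,T)$. It is entire. For $T>0$ it equals $\Delta_0^\pm\det[\Gamma^\pm(a_i,b_j)]$, where $\Gamma^\pm$ is the resolvent kernel. We first show that for $k\le2$,

$$|\Delta_k^\pm|\le Ce^{C|T|}\,|e^{-T^2/4}|\qquad\text{for }T\in\Omega,\quad|a_i|,|b_j|\le A(1+|T|).\tag{B1}$$

We may assume $|T|\ge1$.

**Known inputs.** Let $K_n(x,y)$ be the Christoffel–Darboux kernel of the first $n$ orthonormal polynomials for the weight $z^\alpha e^{-z/4n}$ on $(0,\infty)$, without weight factors. We use two facts.

1. *The hard-edge limit* [14]. For $\alpha>-1$, the kernel $K_n$ converges locally uniformly on $\mathbb C^2$ to $(xy)^{-\alpha/2}$ times the Bessel kernel. For $\alpha=\mp\frac12$ this means $2(ab)^{\alpha+1/2}K_n(a^2,b^2)\to S^\pm(a,b)$.
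2. *The real large-gap asymptotics* [19]. For $\alpha>-1$, the probability $\mathcal E_\alpha(s)$ that the Bessel process has no point in $(0,s)$ is asymptotic to a constant times $s^{-\alpha^2/4}e^{-s/4+\alpha\sqrt s}$ as $s\to+\infty$.

**A finite-$n$ formula.** Take $\alpha=\mp\frac12$. Let $\Delta_{k,n}$ be the $k$th minor of $K_n$ on $(0,s)$, with respect to the weight. Put $s=T^2$, $x_i=a_i^2$ and $y_i=b_i^2$. By the first fact and Hadamard's inequality, $\Delta_{k,n}\prod_i2(a_ib_i)^{\alpha+1/2}$ converges to $\Delta_k^\pm$, also for complex arguments.

Let $V$ denote the Vandermonde determinant. For $s>0$, the reproducing property and inclusion–exclusion show that $\Delta_{k,n}$ is a constant times

$$V(\mathbf x)V(\mathbf y)\int_{(s,\infty)^{n-k}}V(\mathbf z)^2\prod_l\Big[z_l^\alpha e^{-z_l/4n}\prod_{i=1}^k(z_l-x_i)(z_l-y_i)\Big]d\mathbf z.$$

Shifting $z_l\to z_l+s$, a device used in Ref. [18], gives

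$$\Delta_{k,n}=\gamma_nV(\mathbf x)V(\mathbf y)\,e^{-\frac{(n-k)s}{4n}}\Big\langle\prod_l\Big(1+\frac s{z_l}\Big)^{\alpha}\prod_{i=1}^k\Big(1+\frac{s-x_i}{z_l}\Big)\Big(1+\frac{s-y_i}{z_l}\Big)\Big\rangle.\tag{B2}$$

The average is over the $(n-k)$-point unitary Laguerre ensemble with weight $z^{\alpha'}e^{-z/4n}$, where $\alpha'=\alpha+2k$. Setting $s=0$ shows that $\gamma_n$ is the value of $\det[K_n(x_i,y_j)]/(V(\mathbf x)V(\mathbf y))$ at the origin. It is therefore bounded in $n$. By analytic continuation, (B2) holds for $|\arg s|\le2\pi/3$.

**The estimate.** Exclude for now the case $k=0$, $\alpha=-\frac12$. Put $v=s/z_l$. The $l$th factor in (B2) has modulus at most

$$|1+v|^\alpha(1+C_1|v|)^{2k}\le(1+C_2|v|)^{\alpha'}.$$

For $\alpha=\frac12$ this inequality is immediate. For $\alpha=-\frac12$, use $|1+v|\ge(1+|v|)/2$, which holds for $|\arg v|\le2\pi/3$. The left side is then $1+O(|v|)$ for $|v|\le1$ and $O(|v|^{\alpha'})$ for $|v|\ge1$. Since $\alpha'\ge1$, a large $C_2$ suffices.

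Now undo the shift at the real point $s'=C_2|s|$:

$$\Big\langle\prod_l(1+s'/z_l)^{\alpha'}\Big\rangle=e^{\frac{(n-k)s'}{4n}}\Pr(\text{all }z_l>s')\ \longrightarrow\ e^{s'/4}\mathcal E_{\alpha'}(s').$$

By the second fact the limit is at most $Ce^{C|T|}$. The other prefactors grow polynomially in $|T|$, so (B1) follows.

For the excluded case, use $\frac{d}{dT}\Delta_0^+=-\Delta_1^+(T;T,T)$ and $\Delta_0^+(+\infty)=0$. They give

$$\Delta_0^+(T)=\int_0^\infty\Delta_1^+(T+x;T+x,T+x)\,dx,$$

first for $T>0$ and then on $\Omega$ by continuation. Since $\operatorname{Re}(T+x)^2\ge\operatorname{Re}T^2+x^2$, the bound (B1) holds here too.

**The three classes.** With $T=t$ we have $E_1=\Delta_0^+$ and $D_1=\Delta_1^+$. Splitting into even and odd functions gives

$$E_2=\Delta_0^+\Delta_0^-,\qquad D_2=\tfrac12\big(\Delta_0^-\Delta_1^++\Delta_0^+\Delta_1^-\big).$$

For $\beta=4$ put $T=2t$ and $Q=1+\Gamma^+$. The rank-one perturbation formula gives

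$$E_4=\Delta_0^+\big(1+\langle\cos,QS\rangle\big),$$

$$D_4(t;a,b)=\Delta_0^+\Big[\big(1+\langle\cos,QS\rangle\big)\Gamma^+(a,b)-(QS)(a)\,(Q\cos)(b)\Big].$$

The terms quadratic in $\Gamma^+$ combine to

$$\iint_{(0,T)^2}\cos x\;S(y)\;\Delta_2^+\big(T;(a,x),(b,y)\big)\,dx\,dy.$$

So $E_4$ and $D_4$ are linear in $\Delta_0^+$, $\Delta_1^+$ and $\Delta_2^+$. The coefficients involve only $\cos$, $S$ and integrals over the segment $[0,T]$, and they cost a factor at most $Ce^{C|T|}$.

All these identities extend to complex arguments. Thus (B1) gives both bounds of Lemma 2 with a constant prefactor. For $E_\beta$ the prefactor can be absorbed into $e^{C|t|}$, because $E_\beta$ is entire and $E_\beta(0)=1$. ∎
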